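\documentclass[11pt,reqno,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gW}{\mathsf{W}}
\newcommand{\nmax}[1]{\left\|#1\right\|_{\max}}
\newcommand{\nR}[1]{\left\|#1\right\|_{[R]}}
\newcommand{\nS}[1]{\left\|#1\right\|_{\Sa}}

\title{\bf Zero-Shot Transfer from Small Graphs to All Graphs: Linear Error Bounds and Sharp Source Sizes for Graph Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Differential Equations (GNDEs) are often trained on a small graph and deployed on a large one. Guarantees based on graph limits require the two graphs to be close to a common limit, and they contain a size-dependent term that no amount of training removes. We show that for real-analytic activations both restrictions can be dropped. Consider an architecture with $p$ bounded parameters that performs $w$ matrix--vector products with the graph. If $Q(n-6w-1)>2p$, then almost every sample of $Q$ weighted $n$-node graphs with features has the following property: the largest discrepancy between two models, over \emph{all nodes of all graphs of all sizes} with bounded row sums and features, is at most a constant times their discrepancy on the sample. The conditions $n\gtrsim w$ and $Qn\gtrsim p$ are both necessary in general. For networks without biases, the same bound holds with high probability for a single unweighted graph sampled from a graphon, at every sparsity level down to bounded expected degree. These bounds pass to GNDE trajectories. Their constants do not depend on the target graph, but they are not explicit. For networks that are too wide for the source graphs, we prove a width-independent bound whose size-dependent term is $e^{-cn}$, and we show that this order is optimal.
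\end{abstract}

\section{Introduction}\label{sec:intro}

A Neural ODE \citep{chen} learns the velocity field of a dynamical system. When the system lives on a graph, the velocity field is taken to be a Graph Neural Network (GNN), and the model is called a Graph Neural Differential Equation (GNDE) \citep{poli}. The parameters of a GNN do not refer to the graph. A GNDE fitted on a small \emph{source} graph can therefore be run on a large \emph{target} graph. This is zero-shot size transfer. The basic questions are how small the source may be, and to which targets the fit extends.

The standard answer goes through graph limits. \citet{ywt} sample the source and the target from one graphon. They bound the error on the target by three terms: the change of the learned model between the two graphs, the training error, and the change of the true dynamics between the two graphs. For an $n$-node source with sparsity parameter $\alpha_n$, they prove that the first term is $\mathcal{O}((\alpha_n n)^{-1/2})$ up to logarithms. Given a similar estimate for the third term, this leads to
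\begin{equation}\label{eq:old}
\text{error on a similar target}\ \lesssim\ \text{training error}+\underbrace{(\alpha_n n)^{-1/2}}_{\text{size floor}}.
\end{equation}
To certify accuracy $\varepsilon$ by \eqref{eq:old}, one needs a source of degree about $\varepsilon^{-2}$. Nothing is certified on targets that do not resemble the source.

Experiments suggest that much more is true. In \citet{ywt}, a $\tanh$ network trained on the heat equation with $16$ nodes has mean relative error $0.004$ on the source, and no more than that on $1024$ nodes. \citet{vas} observe no correlation between the error and the size or density of the target. Evidently the first and third terms largely cancel. The object to estimate is thus the \emph{difference} of the learned and true velocity fields. We prove that, for analytic architectures containing the true dynamics,
\begin{equation}\label{eq:new}
\sup_{\text{targets}}\ \text{error on the target}\ \le\ C\times\text{training error},
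\end{equation}
once the source exceeds a size determined by the architecture. This size depends on neither the accuracy nor the target. For other dynamics, the best approximation error of the architecture is added to the training error.

\paragraph{Contributions.}
Let $p$ be the number of parameters, and let $w$ be the number of \emph{channels}, that is, of matrix--vector products with the graph in one evaluation of the GNN.
\begin{itemize}
\item \textbf{Transfer to all graphs, with no size floor.} Inequality \eqref{eq:new} holds for almost every sample of $Q$ weighted graphs on $n$ nodes when $Q(n-6w-1)>2p$ (Theorem~\ref{thm:weighted}, Section~\ref{sec:linear}). The error is measured at the worst node, and the targets need only have bounded row sums and bounded features.

\item \textbf{A single unweighted source.} For networks without biases, \eqref{eq:new} holds with high probability for one graph sampled from a graphon, equipped with $2p+1$ generic feature matrices (Theorem~\ref{thm:random}). No regularity of the graphon and no growth of the degrees is needed. It also holds for every graph with one tree-like neighborhood of branching $2w$ (Theorem~\ref{thm:tree}). These results pass to trajectories (Theorem~\ref{thm:traj}).

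\item \textbf{Arbitrary width.} When $w$ is too large for the source, a floor reappears, but it is exponentially small. Error $\delta$ on all weighted $n$-node graphs implies error $\mathcal{O}(\delta^{\gamma}+2^{-\gamma n})$ on all graphs, with constants independent of the width (Theorem~\ref{thm:wide}, Section~\ref{sec:wide}).

\item \textbf{Optimality.} The number of nodes, the amount of data, the branching number and the exponent of the floor are all optimal up to constant factors. Analyticity cannot be replaced by Lipschitz continuity (Theorem~\ref{thm:lower}, Section~\ref{sec:lower}).
\end{itemize}

The proof of \eqref{eq:new} has three steps. First, resolution of singularities shows that the normalized differences of two models, together with their limits, lie in compact families with $2p$ parameters. Second, every such limit is again a network with at most $2w$ channels. Third, such a network can vanish on a graph with many more than $w$ nodes only by a coincidence of high codimension. Because of the first step, the constant in \eqref{eq:new} is not explicit, and it may be very large. We also make no claim that an optimizer reaches a small training error.

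\paragraph{Related work.}
\emph{1) Transferability through limits and sampling.} Bounds of the form \eqref{eq:old} are known for GNNs \citep{ruiz,keriven}, for GNDEs \citep{ywt}, and for general models on inputs of varying size \citep{levin25,levin26}. They compare a large input with a similar small one, and so contain an additive term governed by the smaller size. In return, they require only Lipschitz-type regularity. \citet{tw} obtain minimax rates for size generalization, assuming that transfer between sizes preserves $L^2$ distances between functions. Inequality \eqref{eq:new} proves a comparison of this kind for ordinary weight sharing.

\emph{2) Extrapolation to arbitrary graphs.} \citet{yehudai} show that sufficiently expressive GNNs can fit small graphs and fail on large ones. The closest positive results are those of \citet{nerem} and \citet{wittig}. Both obtain errors proportional to the loss on arbitrary graphs for one task, the Bellman--Ford algorithm, using designed training graphs and a sparsity penalty. For general Lipschitz classes, \citet{wittig} use a covering of the input space, so the training set grows with the required accuracy. Our results use one fixed generic sample, need no penalty, and apply to every analytic architecture in the sense of Section~\ref{sec:gnde}.

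\emph{3) Analytic families in a fixed dimension.} \citet{sontag} proved that $2p+1$ generic experiments distinguish the members of an analytic family; see also \citet{amir}. We use his dimension count. \citet{grohs} study stable sampling of $\tanh$ networks through a full-rank property of the parameterization. Our first step is the standard-form argument of \citet{watanabe}, and related uniform inequalities for analytic families appear in \citet{roytwarf}. These works do not say how large a graph must be to serve as an experiment. Our second and third steps answer that question.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:gnde} defines the models. Section~\ref{sec:linear} states the linear bounds, Section~\ref{sec:wide} treats arbitrary width, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

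\subsection{Basic notation}
We write $[n]=\{1,\dots,n\}$. For a matrix, $\nmax{\cdot}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum, so that $\nmax{LX}\le\|L\|_\infty\nmax{X}$. The $i$-th row of $X$ is $X_i$. ``Analytic'' means real-analytic, and ``almost every'' refers to Lebesgue measure.

\subsection{Graphs, inputs, and fields}
A weighted graph on $[n]$ is a symmetric nonnegative matrix $W$ with zero diagonal. Its degrees are $d_i=\sum_jW_{ij}$. Its \emph{normalized adjacency matrix} is $L_{ij}=W_{ij}/\sqrt{d_id_j}$, with $L_{ij}=0$ when $W_{ij}=0$.

A graphon is a symmetric measurable function $\gW:[0,1]^2\to[0,1]$. Given a probability measure $P$ on $[0,1]$ and $\alpha_n\in(0,1]$, the random graph $\mathcal{G}_n$ is obtained by drawing $\zeta_1,\dots,\zeta_n$ independently from $P$ and then joining each pair $ij$ independently with probability $\alpha_n\gW(\zeta_i,\zeta_j)$.

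Fix the feature dimension $F$. An \emph{input} of size $N$ is any pair $(L,X)\in\R^{N\times N}\times\R^{N\times F}$. A \emph{field} $V$ assigns to every input of every size $N$ a matrix $V(L,X)$ with $N$ rows. It is \emph{analytic} if it is analytic for each $N$. For $R\ge1$, put
\[
\B_R=\{(L,X)\text{ of any size}:\ \|L\|_\infty\le R,\ \nmax{X}\le R\},\qquad
\nR{V}=\sup_{(L,X)\in\B_R}\nmax{V(L,X)}.
\]
The set $\B_R$ is our class of targets. The bound $\|L\|_\infty\le R$ holds for the normalized adjacency matrix of every graph in which adjacent degrees differ by a factor of at most $R^2$. It also holds for the random-walk matrix of every graph, directed or not.

A \emph{sample} is a finite list $\Sa=((L_q,X_q))_{q\in[Q]}$ of inputs, and $\nS{V}=\max_q\nmax{V(L_q,X_q)}$.

\subsection{Codimension}
A subset of an analytic manifold $\M$ has \emph{codimension at least $c$} if it is covered by countably many analytic images of manifolds of dimension at most $\dim\M-c$. For $c\ge1$, such a set is null. We use two standard facts.
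\begin{itemize}
\item \textbf{D1.} The zero set of a nonzero analytic function on a connected manifold has codimension at least $1$. Codimension bounds add under Cartesian products and are preserved under preimages by analytic submersions.
\item \textbf{D2.} Let $U\subset\R^m$ be open, and let $Z\subset U\times\M$ be the zero set of an analytic map. If every fiber $Z_u\subset\M$ has codimension at least $c$, then $\bigcup_uZ_u$ has codimension at least $c-m$.
\end{itemize}
They rest on the fact that an analytic set is a countable union of connected analytic submanifolds \citep{bm}. For D2, take on each such submanifold of $Z$ a point where the projection to $U$ has maximal rank. The fiber through that point is locally a manifold, so the submanifold has dimension at most $m+\dim\M-c$.

\section{Graph Neural Differential Equations}\label{sec:gnde}

A \emph{network with $w$ channels} is the field defined by
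\begin{equation}\label{eq:network}
\Phi_a=\phi_a(X,Y_1,\dots,Y_{a-1}),\qquad Y_a=L\Phi_a\quad(a\in[w]),\qquad V(L,X)=\psi(X,Y_1,\dots,Y_w),
\end{equation}
where $\phi_a:\R^{F+a-1}\to\R$ and $\psi:\R^{F+w}\to\R^F$ act row by row. It has \emph{$r$ rounds} if the channels split into $r$ consecutive groups such that each $\phi_a$ uses only the $Y_b$ of earlier groups. An \emph{architecture} $(V_\theta)$ is a network with $w\ge1$ whose maps also depend on a parameter $\theta\in\R^p$. The associated GNDE is
\begin{equation}\label{eq:gnde}
\frac{d}{dt}X(t)=V_{\theta(t)}(L,X(t)),\qquad t\in[0,T].
\end{equation}
For example, the spectral GNN of \citet{ywt}, with $\ell$ layers, $F$ features and filters of degree $K-1$, has $w=\ell F(K-1)$, $p=\ell F^2K$ and $r=\ell(K-1)$. Biases, skip connections and node-wise multilayer perceptrons add no channels.

\begin{itemize}
\item \textbf{AS0.} The maps $\phi_a$ and $\psi$ are jointly analytic in $\theta$ and their other arguments.
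\item \textbf{AS1.} For every $\theta$, the maps $\phi_a$ and $\psi$ vanish at the origin.
\end{itemize}
Assumption AS0 covers the $\tanh$, sigmoid, softplus, GELU and SiLU activations, but not ReLU. Assumption AS1 holds when there are no biases and the activation vanishes at zero. It is needed only for Theorems~\ref{thm:random} and~\ref{thm:tree}.

\section{Transfer Analysis: from Small Graphs to All Graphs}\label{sec:linear}

Let $\Theta\subset\R^p$ be compact. We say that a sample $\Sa$ \emph{controls the architecture on $\Theta$} if for every $R\ge1$ there is a finite constant $C$ such that
\begin{equation}\label{eq:control}
\nR{V_\theta-V_{\theta'}}\le C\,\nS{V_\theta-V_{\theta'}}\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
The right side is the training error of velocity regression. The left side is the worst error at any node of any target. In particular, two models that agree on $\Sa$ agree on all graphs. No identifiability or rank condition is placed on the parameters, so \eqref{eq:control} includes networks with redundant or vanishing neurons.

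\subsection{Weighted source graphs}

Let $\M_n=(0,\infty)^{\binom n2}\times\R^{n\times F}$ be the space of edge weights and features on $n$ nodes. Each point of $\M_n$ defines an input through its normalized adjacency matrix.

\begin{theorem}[Proof in Appendix~\ref{app:weighted}]\label{thm:weighted}
Suppose that AS0 holds and that
\[
Q\,(n-6w-1)>2p.
\]
Then almost every sample in $\M_n^Q$ controls the architecture on every compact set $\Theta\subset\R^p$.
\end{theorem}

Thus $2p+1$ graphs with $6w+2$ nodes suffice, and so does one graph with $2p+6w+2$ nodes and one feature matrix. A two-layer network with scalar features, $16$ hidden units and $K=2$ has $w=17$ and $p=64$, so one generic graph with $232$ nodes is enough. The sample may be drawn from any distribution with a density, and it need not resemble the targets.

\subsection{A single unweighted source graph}

For random sources, we ask only that some of the edges be genuinely random.
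\begin{itemize}
\item \textbf{AS2.} There are $c>0$ and a symmetric set $S\subset[0,1]^2$ with $(P\otimes P)(S)>0$ such that, for all large $n$, we have $n\alpha_n\ge c$, and on $S$ we have $\gW\ge c$ and $\alpha_n\gW\le1-c$.
\end{itemize}
If $\liminf n\alpha_n>0$ and $\limsup\alpha_n<1$, this holds for every graphon that is not almost surely zero. If $\alpha_n=1$, it holds unless $\gW\in\{0,1\}$ almost surely.

\begin{theorem}[Proof in Appendix~\ref{app:random}]\label{thm:random}
Suppose that AS0, AS1 and AS2 hold, and let $\Theta$ be compact. With probability tending to one as $n\to\infty$, the normalized adjacency matrix $L$ of $\mathcal{G}_n$ has the following property. For almost every choice of feature matrices $X_1,\dots,X_{2p+1}$, the sample $((L,X_q))_q$ controls the architecture on $\Theta$.
\end{theorem}

The graphon here only generates the source, and the conclusion covers targets from other graphons or from none. Some assumption like AS2 is necessary. On the complete graph we have $(L-I)((n-1)L+I)=0$, so not even linear filters of degree two are determined.

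Theorem~\ref{thm:random} does not say how large $n$ must be. For locally tree-like sources there is an explicit condition.

\begin{theorem}[Proof in Appendix~\ref{app:tree}]\label{thm:tree}
Suppose that AS0 and AS1 hold and that the architecture has $r$ rounds. Let $L$ be the normalized adjacency matrix of a graph with a node $o$ such that the ball of radius $r$ around $o$ induces a tree, in which every node at distance less than $r$ from $o$ has at least $2w$ children. Then for almost every $X_1,\dots,X_{2p+1}$, the sample $((L,X_q))_q$ controls the architecture on every compact $\Theta$.
\end{theorem}

\subsection{Transfer of trajectories}

\begin{theorem}[Proof in Appendix~\ref{app:traj}]\label{thm:traj}
Suppose that AS0 holds and that $\Sa\subset\B_R$ controls the architecture on $\Theta$. Let $T>0$. There are constants $C,\tau_0>0$ such that the following hold.
\begin{enumerate}
\item Let $(V_t^\star)_{t\in[0,T]}$ be arbitrary fields, let $\theta:[0,T]\to\Theta$ be continuous, and put
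\[
\delta=\sup_t\nS{V_{\theta(t)}-V_t^\star},\qquad \eta=\sup_t\inf_{\theta'\in\Theta}\nR{V_{\theta'}-V_t^\star}.
\]
For a matrix $L$ of any size, let $X$ solve \eqref{eq:gnde} and let $X^\star$ solve $\frac{d}{dt}X^\star=V_t^\star(L,X^\star)$, with $X(0)=X^\star(0)$. If $(L,X(t))$ and $(L,X^\star(t))$ remain in $\B_R$, then
\[
\sup_{t\in[0,T]}\nmax{X(t)-X^\star(t)}\le C(\delta+\eta).
\]
\item Let $X_q^\theta$ solve \eqref{eq:gnde} with matrix $L_q$, initial value $X_q$ and constant parameter $\theta$. For all $\theta,\theta'\in\Theta$ and $0<\tau\le\tau_0$,
\[
\nR{V_\theta-V_{\theta'}}\le\frac{C}{\tau}\max_q\nmax{X_q^\theta(\tau)-X_q^{\theta'}(\tau)}.
\]
\item Take any sequence of inputs in $\B_R$, and let $e_j(\theta,\theta')$ be the root mean square of the entries of $V_\theta-V_{\theta'}$ at the $j$-th input. Suppose that $e_j(\theta,\theta')$ converges for each $\theta,\theta'\in\Theta$. Then there are $\varepsilon_j\to0$ such that
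\[
|e_{j'}(\theta,\theta')-e_j(\theta,\theta')|\le\varepsilon_j\nS{V_\theta-V_{\theta'}}\qquad\text{for all }j'\ge j\text{ and }\theta,\theta'\in\Theta.
\]
\end{enumerate}
\end{theorem}

Item 1 is the precise form of \eqref{eq:new}. The approximation error $\eta$ does not involve the source, and it vanishes when the architecture contains the true dynamics. If $V^\star$ is an analytic network with $w^\star$ channels, this can be arranged by applying Theorem~\ref{thm:weighted} to $(1-s)V_\theta+sV^\star$, which has $w+w^\star$ channels and $p+1$ parameters. The heat, Fisher--KPP and SIS dynamics of \citet{ywt} have $w^\star\le2$.

Item 2 shows that a terminal-time loss over a short horizon can replace velocity data. Item 3 returns to the setting of \eqref{eq:old}, where the graphs converge to a limit. It says that the size term is a \emph{relative} error: it is a vanishing multiple of the error on the fixed sample $\Sa$.

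\section{Transfer Analysis: Networks of Arbitrary Width}\label{sec:wide}

We now drop every relation between $n$ and $w$. Let $D$ be a network with analytic maps, typically the difference of a learned field and a true one. Fix $R\ge2$, $M>0$ and $\rho\in(0,1]$.
\begin{itemize}
\item \textbf{AS3.} For every size and every $X$ with $\nmax{X}\le R$, the map $L\mapsto D(L,X)$ extends holomorphically, with $\nmax{D}\le M$, to the complex matrices at $\|\cdot\|_\infty$-distance less than $\rho$ from the real ball $\{\|L\|_\infty\le R\}$.
\end{itemize}
Every network with analytic maps satisfies AS3 for some $M$ and $\rho$ (Lemma~\ref{lem:holo}). For a spectral $\tanh$ network whose filter coefficients satisfy $\max_f\sum_{g,k}|h_{fgk}|\le B$ in each layer, one can take $M=1$ and $\rho=\rho(\ell,K,B,R)$, whatever the width. This follows layer by layer from the bounds $|\tanh z|\le1$ and $|\tanh' z|\le2$ on the strip $|\operatorname{Im}z|\le\pi/4$.

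\begin{theorem}[Proof in Appendix~\ref{app:wide}]\label{thm:wide}
Suppose that AS3 holds and $n\ge3$. Let $\delta_n$ be the supremum of $\nmax{D(L,X)}$ over those $(L,X)\in\B_R$ for which $L$ is the normalized adjacency matrix of a weighted graph on $n$ nodes. Then
\[
\nR{D}\le M\left(2(\delta_n/M)^\gamma+2^{-\gamma n}\right),
\]
where $\gamma>0$ depends only on $\rho/R$.
\end{theorem}

So accuracy $\varepsilon$ on all graphs follows from accuracy $\varepsilon^{\mathcal{O}(1)}$ on graphs with $\mathcal{O}(\log(1/\varepsilon))$ nodes. The proof uses no compactness argument, and $\gamma$ is a product of harmonic measures of explicit planar sets. The price is that the source error is a worst case over small graphs. The proof also applies when $D$ has an additional term $\sum_jL_{ij}f(X_i,X_j)$ with $f$ continuous, as in the consensus dynamics of \citet{ywt}.

\section{Optimality}\label{sec:lower}

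\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $F=1$.
\begin{enumerate}
\item For every $d\ge1$ there is an architecture satisfying AS0 and AS1, with $p=r=1$ and $w=2d+1$, such that $V_1=V_0$ on every weighted graph with at most $d$ neighbors per node, for all features, while $V_1\ne V_0$ on the star with $d+1$ leaves.
\item For every $p$ there is an architecture satisfying AS0 and AS1 that is not controlled on $[-1,1]^p$ by any sample of $Q$ inputs of size $n$ with $Qn<p$.
\item For every $n\ge3$ and $R\ge2$ there is a network satisfying AS3 with $M=\rho=1$, such that $\delta_n=0$ and $\nR{D}=4^{-n}$.
\item There is an architecture with Lipschitz maps satisfying AS1, with $w=2$ and $p=1$, that has the following property for every $d\ge1$. The fields $V_{1/(2d)}$ and $V_0$ agree on all unweighted graphs of maximum degree at most $d$, for all features, but differ by $1/(2d)$ on a complete graph with features in $\{0,1\}$.
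\end{enumerate}
\end{theorem}

By Item 1, sources with $(w+1)/2$ nodes can fail however much data they carry, while $6w+2$ nodes suffice. The same example shows that the branching number in Theorem~\ref{thm:tree} has the right order. Item 2 shows that the amount of data in Theorem~\ref{thm:weighted} is optimal up to a factor of about two when $n\gg w$. Item 3 matches Theorem~\ref{thm:wide}. Item 4 shows that for Lipschitz networks and unweighted sources, a floor that is polynomial in the degree cannot be avoided.

\begin{thebibliography}{99}
\small
\bibitem[Amir et al.(2023)]{amir} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.
\bibitem[Bierstone and Milman(1988)]{bm} E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.
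\bibitem[Bolthausen(2014)]{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.
\bibitem[Chen et al.(2018)]{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.
\bibitem[Geil and H{\o}holdt(2000)]{geil} O.~Geil and T.~H{\o}holdt. Footprints or generalized Bezout's theorem. \emph{IEEE Trans. Inform. Theory}, 46:635--641, 2000.
\bibitem[Grohs and Tr\"odler(2026)]{grohs} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867, 2026.
\bibitem[Keriven et al.(2020)]{keriven} N.~Keriven, A.~Bietti, and S.~Vaiter. Convergence and stability of graph convolutional networks on large random graphs. \emph{NeurIPS}, 2020.
\bibitem[Levin and Chandrasekaran(2026)]{levin26} E.~Levin and V.~Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
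\bibitem[Levin et al.(2025)]{levin25} E.~Levin, Y.~Ma, M.~D\'iaz, and S.~Villar. On transferring transferability: Towards a theory for size generalization. \emph{NeurIPS}, 2025.
\bibitem[Nerem et al.(2025)]{nerem} R.~R. Nerem, S.~Chen, S.~Dasgupta, and Y.~Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv:2503.19173, 2025.
\bibitem[Poli et al.(2019)]{poli} M.~Poli, S.~Massaroli, J.~Park, A.~Yamashita, H.~Asama, and J.~Park. Graph neural ordinary differential equations. arXiv:1911.07532, 2019.
\bibitem[Ransford(1995)]{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem[Roytwarf and Yomdin(1997)]{roytwarf} N.~Roytwarf and Y.~Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier}, 47:825--858, 1997.
\bibitem[Ruiz et al.(2020)]{ruiz} L.~Ruiz, L.~F.~O. Chamon, and A.~Ribeiro. Graphon neural networks and the transferability of graph neural networks. \emph{NeurIPS}, 2020.
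\bibitem[Sontag(2002)]{sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.
\bibitem[Tahmasebi and Weber(2026)]{tw} B.~Tahmasebi and M.~Weber. Dimension-free scaling laws for size generalization: An exponential separation. arXiv:2610.19279, 2026.
\bibitem[Vasiliauskaite and Antulov-Fantulin(2023)]{vas} V.~Vasiliauskaite and N.~Antulov-Fantulin. Stretched and measured neural predictions of complex network dynamics. arXiv:2301.04900, 2023.
\bibitem[Watanabe(2009)]{watanabe} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem[Wittig et al.(2026)]{wittig} S.~Wittig, A.~Vasileiou, R.~R. Nerem, T.~Stoll, F.~Geerts, Y.~Wang, and C.~Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.
\bibitem[Yan et al.(2026)]{ywt} M.~Yan, Z.~Wang, and S.~Tang. Zero-shot size transfer for neural ODEs on sparse random graphs: Graphon limits and adjoint convergence. arXiv:2606.26662, 2026.
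\bibitem[Yehudai et al.(2021)]{yehudai} G.~Yehudai, E.~Fetaya, E.~Meirom, G.~Chechik, and H.~Maron. From local structures to size generalization in graph neural networks. \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Limits of Normalized Networks}\label{app:limits}

In this appendix, $(D_\vartheta)_{\vartheta\in\R^m}$ is any architecture satisfying AS0, with $k$ channels and any output dimension. In the proofs of Theorems~\ref{thm:weighted}--\ref{thm:traj} it is the \emph{difference architecture}
\[
D_\vartheta=V_\theta-V_{\theta'},\qquad \vartheta=(\theta,\theta'),\qquad m=2p,\qquad k=2w.
\]
This architecture inherits AS1 and the number of rounds from $(V_\theta)$.

\begin{lemma}\label{lem:holo}
For every compact $\Lambda\subset\R^m$ and every $R\ge1$ there are $\rho,M>0$, independent of the size of the input, such that $D$ extends holomorphically, with $\nmax{D}\le M$, to the complex triples $(\vartheta,L,X)$ within distance $\rho$ of $\Lambda\times\B_R$. Here $L$ is measured in $\|\cdot\|_\infty$, and $\vartheta$ and $X$ in $\nmax{\cdot}$.
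\end{lemma}

\begin{proof}
For real triples in $\Lambda\times\B_R$, induction on $a$ and the bound $\nmax{Y_a}\le R\nmax{\Phi_a}$ show that the arguments of $\phi_a$ and $\psi$ stay in compact boxes that do not depend on the size. These maps extend to bounded Lipschitz holomorphic maps on complex neighborhoods of the boxes. Let primes denote a complex perturbation of size less than $\rho$. Then
\[
\nmax{L'\Phi_a'-L\Phi_a}\le\rho\nmax{\Phi_a'}+R\nmax{\Phi_a'-\Phi_a}.
\]
A second induction shows that all arguments move by $\mathcal{O}(\rho)$. For small $\rho$, the recursion \eqref{eq:network} therefore defines the extension.
\end{proof}

Enumerate as $s_1,s_2,\dots$ the triples $(L,X,i)$ in which $(L,X)\in\B_1$ has rational entries and $i$ is a node. Write $f(s)=f(L,X)_i$ and put
\[
|f|_*^2=\sum_{j\ge1}2^{-j}|f(s_j)|^2.
\]
By the identity theorem, this is an inner-product norm on the analytic fields that are bounded on $\B_1$. It is at most a constant times $\|\cdot\|_{[1]}$.

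We use Hironaka's resolution of singularities in the following form \citep[Corollary~4.9]{bm}. If $G$ is a nonzero analytic function on $\R^m$, there are an $m$-dimensional analytic manifold and a proper surjective analytic map $\pi$ from it to $\R^m$ such that, in suitable coordinates centered at any given point, $G\circ\pi$ is a monomial times a nowhere vanishing analytic function. The next proposition adapts the argument of \citet{watanabe}, with bounds that are uniform in the size of the input.

\begin{proposition}\label{prop:charts}
Let $\Lambda\subset\R^m$ be compact, $U=(-2,2)^m$ and $U_0=[-1,1]^m$. There are finitely many families of fields $(H_u)_{u\in U}$, called charts, with the following properties.
\begin{enumerate}
\item For each size, $H_u(L,X)$ is analytic in $(u,L,X)$. Moreover $|H_u|_*=1$.
\item For every $R$, and for $u$ in a compact subset of $U$, the function $H_u(L,X)$ is bounded on $\B_R$ and Lipschitz in $(u,X)$ in the max norms, uniformly in $L$ and in the size.
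\item If $\vartheta\in\Lambda$ and $D_\vartheta\ne0$, then $D_\vartheta=\pm|D_\vartheta|_*H_u$ for some chart and some $u\in U_0$.
\item For each chart there is a continuous map $\pi:U\to\R^m$ such that $H_u$ is a multiple of $D_{\pi(u)}$ whenever all coordinates of $u$ are nonzero.
\end{enumerate}
In particular, every sequence of fields $D_\vartheta/|D_\vartheta|_*$ with $\vartheta\in\Lambda$ has a subsequence that converges in every norm $\nR{\cdot}$ to an analytic field.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:holo}, the series $G(\vartheta)=|D_\vartheta|_*^2$ converges uniformly on a complex neighborhood of each point, so $G$ is analytic. If $G\equiv0$, no chart is needed. Otherwise, resolve $G$. The compact set $\pi^{-1}(\Lambda)$ is covered by the subsets $U_0$ of finitely many coordinate cubes $U$ on which
\[
G(\pi(u))=u^{2\kappa}e(u),\qquad e>0.
\]
The exponents are even and $e$ is positive because $G\ge0$.

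For every $j$ we have $|D_{\pi(u)}(s_j)|\le2^{j/2}|u^\kappa|\sqrt{e(u)}$. Hence the derivatives of $D_{\pi(u)}(s_j)$ in $u_l$ of order less than $\kappa_l$ vanish on $\{u_l=0\}$. These derivatives are analytic in $(L,X)$. By density and the identity theorem, they vanish there for every input. Therefore
\[
D_{\pi(u)}(L,X)=u^\kappa\sqrt{e(u)}\,H_u(L,X)
\]
with $H$ jointly analytic. This gives Item 4. Taylor's formula in each coordinate yields
\[
\sqrt{e(u)}\,H_u=\int_{[0,1]^m}\partial^\kappa(D\circ\pi)(t_1u_1,\dots,t_mu_m)\,d\mu(t)
\]
for a finite measure $\mu$ that depends only on $\kappa$. Item 2 now follows from Lemma~\ref{lem:holo} and Cauchy's estimates. The identity $|H_u|_*=1$ holds when $u^\kappa\ne0$, and extends to $U$ by Item 2. This gives Items 1 and 3. The last assertion follows from Items 2 and 3 and the compactness of $U_0$.
\end{proof}

On the coordinate hyperplanes, $H_u$ is a derivative of $D\circ\pi$ whose order we do not control. Computing it by differentiation would take an uncontrolled number of channels. The next proposition shows that no additional channel is needed. Call a network \emph{reduced} if its maps are analytic, the $\phi_a$ are linearly independent as functions of all the arguments $(x,y)$, and $\psi\not\equiv0$.

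\begin{proposition}\label{prop:closed}
Every $H_u$, $u\in U$, is a reduced network with at most $k$ channels. If $(D_\vartheta)$ has $r$ rounds, this network has at most $r$ rounds. If $(D_\vartheta)$ satisfies AS1, so does this network.
\end{proposition}

\begin{proof}
Choose $u_t\to u$ with nonzero coordinates. Then $H_{u_t}$ is a multiple of $D_{\vartheta_t}$, where the sequence $\vartheta_t=\pi(u_t)$ is bounded.

Regard the channels $\Phi_1,\dots,\Phi_k$ of $D_{\vartheta_t}$ as scalar fields. Apply the Gram--Schmidt process to them in order, with respect to $|\cdot|_*$, discarding each channel that is a combination of the earlier ones. Along a subsequence, the same indices are discarded for all $t$. We obtain orthonormal fields $f_{1,t},\dots,f_{k',t}$ with $k'\le k$. Each is a normalized member of the architecture $(\vartheta,c)\mapsto\sum_ac_a\Phi_a$, with $(\vartheta,c)$ in a fixed compact set. By Proposition~\ref{prop:charts} for that architecture, we may assume that $f_{a,t}\to f_a$ in every norm $\nR{\cdot}$. The limits are analytic and orthonormal, and hence linearly independent.

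\emph{Claim.} Let $0\le a\le k'$. Suppose that fields $h_t$ converge to an analytic field $h$ in every norm $\nR{\cdot}$, and that $h_t=g_t(X,Lf_{1,t},\dots,Lf_{a,t})$ for some row-wise maps $g_t$. Then $h=g(X,Lf_1,\dots,Lf_a)$, where $g=\lim g_t$ is analytic on $\R^{F+a}$.

By linear independence, there are $a$ inputs with distinguished nodes $o_1,\dots,o_a$ such that the matrix $B=[f_b(o_j)]_{b,j\in[a]}$ is invertible. So is $B_t=[f_{b,t}(o_j)]$ for large $t$. Form the disjoint union of these inputs. Add a node $o$ with feature $x$, set $L_{oo_j}=\lambda_j$, and set all other entries in the row and column of $o$ to zero. Call this input $I(x,\lambda)$. No message leaves $o$, so the values of every network at the old nodes are unchanged. Thus $((Lf_{b,t})_o)_{b\in[a]}=B_t\lambda$, and
\[
g_t(x,y)=h_t\big(I(x,B_t^{-1}y)\big)_o\ \longrightarrow\ h\big(I(x,B^{-1}y)\big)_o=:g(x,y)
\]
locally uniformly. The map $g$ is analytic because $h$ is. This proves the claim.

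By construction, $f_{a,t}$ is a row-wise function of $X$ and of $Lf_{b,t}$, $b<a$. Likewise, $H_{u_t}$ is a row-wise function of $X$ and of all the $Lf_{b,t}$. The claim provides analytic maps $\phi_a$ and $\psi$ that define a network with channels $f_1,\dots,f_{k'}$ and output $H_u$. It is reduced, since the $f_a$ are independent and $H_u\ne0$.

Assign $f_{a,t}$ to the round of the channel that produced it. It then involves only those $Lf_{b,t}$ that belong to earlier rounds, and the claim preserves this. Finally, under AS1 all the fields above vanish at $X=0$, so the limiting maps vanish at the origin.
\end{proof}

\begin{lemma}\label{lem:criterion}
Take the charts of the difference architecture for $\Lambda=\Theta\times\Theta$.
\begin{enumerate}
\item If $\nS{H_u}>0$ for all charts and all $u\in U_0$, then $\Sa$ controls the architecture on $\Theta$.
\item Let $L$ be a matrix such that $H_u(L,\cdot)\not\equiv0$ for all charts and all $u\in U_0$. Then for almost every $X_1,\dots,X_{2p+1}$, the sample $((L,X_q))_q$ controls the architecture on $\Theta$.
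\end{enumerate}
\end{lemma}

\begin{proof}
In Item 1, the ratio $\nR{H_u}/\nS{H_u}$ is bounded on the compact set $U_0$, and every nonzero difference is a multiple of some $H_u$. In Item 2, the set $U'$ of those $u$ with $H_u(L,\cdot)\not\equiv0$ is open and contains $U_0$. For $u\in U'$, the tuples $(X_q)$ on which $H_u$ vanishes have codimension at least $2p+1$ by D1. By D2, their union over $u\in U'$ is null. Now apply Item 1.
\end{proof}

\section{Weighted Source Graphs}\label{app:weighted}

Let $H$ be a reduced network with $k'\le k$ channels, where $k\ge1$ and $n\ge3k+2$. We regard its quantities $\Phi_a,Y_a\in\R^n$ as analytic functions on $\M_n$, and we put $\Phi_0=(\sqrt{d_i})_{i\in[n]}$.

For $0\le a\le k'$ and disjoint sets $A,B\subset[n]$ of size $a+1$, let $\Omega_{a,A,B}\subset\M_n$ be the open set on which the two square submatrices of $[\Phi_0,\dots,\Phi_a]$ with rows in $A$ and in $B$ are invertible. The next lemma changes one matrix--vector product while keeping the earlier ones fixed. It is a deterministic analogue of the conditioning technique of \citet{bolthausen}.

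\begin{lemma}\label{lem:submersion}
Let $S=[n]\setminus(A\cup B)$ and $\Psi_i=(\Phi_{0,i},X_i,Y_{1,i},\dots,Y_{a,i})$. Then $(\Psi_i)_{i\in S}$ is a submersion on $\Omega_{a,A,B}$.
\end{lemma}

\begin{proof}
Since $n\ge3$, the linear map from edge weights to degrees is onto. Thus $(\Phi_0,X)$ is a submersion, and it suffices to move the $Y_{b,i}$ freely while keeping $(\Phi_0,X)$ fixed.

Let $b\in[a]$ and $v\in\R^S$. Choose $z\in\R^n$ supported on $A$ with $z^\top\Phi_c=\mathbf{1}\{c=b\}$ for $0\le c\le a$. Extend $v$ to a vector supported on $S\cup B$ with $v^\top\Phi_c=0$ for $0\le c\le a$. Both choices are possible on $\Omega_{a,A,B}$. Put
\[
\dot L=vz^\top+zv^\top,\qquad \dot W=\operatorname{diag}(\Phi_0)\,\dot L\,\operatorname{diag}(\Phi_0).
\]
The matrix $\dot W$ is symmetric. Its diagonal vanishes because $v$ and $z$ have disjoint supports, and its row sums vanish because $\dot L\Phi_0=0$. Moving the weights in the direction $\dot W$ therefore fixes the degrees and moves $L$ in the direction $\dot L$.

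We have $\dot Y_c=\dot L\Phi_c+L\dot\Phi_c$, and $\dot\Phi_c=0$ whenever $\dot Y_1=\dots=\dot Y_{c-1}=0$. By induction, $\dot Y_c=0$ for $c<b$ and $\dot Y_b=v$. As $b$ and $v$ vary, these directions form a triangular system that spans all variations of $(Y_{b,i})_{b\in[a],i\in S}$.
\end{proof}

\begin{proposition}\label{prop:codim}
The set of points of $\M_n$ at which $H$ vanishes at every node has codimension at least $n-3k-1$.
\end{proposition}

\begin{proof}
Take such a point. Let $a\le k'$ be maximal such that the point lies in some $\Omega_{a,A,B}$. This is well defined because $\Omega_{0,A,B}=\M_n$. There are finitely many triples $(a,A,B)$, so we may treat each separately. Note that $|S|=n-2(a+1)$.

\emph{Case $a=k'$.} The nonzero analytic map $\psi$ vanishes at $(X_i,Y_{1,i},\dots,Y_{a,i})$ for every $i\in S$. By Lemma~\ref{lem:submersion} and D1, this condition has codimension at least $|S|\ge n-2k-2\ge n-3k-1$.

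\emph{Case $a<k'$.} Subtract from $\Phi_{a+1}$ the unique combination of $\Phi_0,\dots,\Phi_a$ that agrees with it on $A$, and call the remainder $r^A$. Define $r^B$ in the same way. For $i\in S$, the matrix $[\Phi_0,\dots,\Phi_{a+1}]$ is invertible on the rows $A\cup\{i\}$ exactly when $r_i^A\ne0$, and similarly for $B$.

If both remainders had two nonzero entries in $S$, we could enlarge $A$ and $B$ by different nodes, contradicting the maximality of $a$. Hence there are $c\in\R^{a+1}$ and $S'\subset S$ with $|S'|=|S|-1$ such that
\[
g_c(\Psi_i)=0\quad(i\in S'),\qquad\text{where}\quad g_c(s,x,y)=\phi_{a+1}(x,y)-c_0s-\sum_{b=1}^ac_b\phi_b(x,y).
\]
Every $g_c$ is a nonzero analytic function on $(0,\infty)\times\R^{F+a}$. Indeed, it depends on $s$ if $c_0\ne0$, and otherwise it is nonzero because $H$ is reduced. For fixed $c$ and $S'$, the condition has codimension at least $|S|-1$, by Lemma~\ref{lem:submersion} and D1. By D2, the union over $c$ has codimension at least
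\[
|S|-1-(a+1)=n-3(a+1)-1\ge n-3k-1.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weighted}}]
Fix $\Theta=[-j,j]^p$ and a chart of the difference architecture. By Propositions~\ref{prop:closed} and~\ref{prop:codim} with $k=2w$, for every $u\in U$ the samples on which $H_u$ vanishes have codimension at least $Q(n-6w-1)>2p$ in $\M_n^Q$. By D2, their union over $u$ is null. There are finitely many charts for each $j$, and countably many $j$. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\section{Random Source Graphs}\label{app:random}

A \emph{marked tree} $T$ is a finite rooted tree with a multi-index $m_v\in\{0,1,\dots\}^F$ at each vertex, such that $m_v\ne0$ whenever $v$ has no children. Its \emph{order} is $\sum_v|m_v|$, and $|T|$ denotes its number of edges. It defines the scalar field
\begin{equation}\label{eq:treepoly}
T(L,X)_i=\sum_h\ \prod_vX_{h(v)}^{m_v}\prod_{(v,v')}L_{h(v)h(v')}.
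\end{equation}
Here $h$ ranges over all maps from the vertices of $T$ to the nodes that send the root to $i$, and $(v,v')$ ranges over the parent--child pairs.

Fix a finite set $\T$ of pairwise non-isomorphic marked trees, with $b=\sum_{T\in\T}|T|\ge1$. Call a graph \emph{good} if, for its normalized adjacency matrix $L$, the polynomial maps $T(L,\cdot)$, $T\in\T$, are linearly independent. We will show that $\mathcal{G}_n$ is good with high probability, using edge switchings that do not change the degrees.

Take $J$ disjoint copies of the forest $\bigsqcup_{T\in\T}T$. Complete each edge $e$ to a four-cycle using two new \emph{auxiliary} vertices. The resulting graph $\Gamma$ has no cycles other than these $bJ$ four-cycles. Let $\iota$ be an injection of its vertices into $[n]$, and let $\xi=(\xi_e)\in\{0,1\}^{bJ}$. A graph on $[n]$ is in \emph{state $\xi$} on $\iota(\Gamma)$ if it contains exactly two opposite edges of each four-cycle: the pair that includes $e$ when $\xi_e=1$, and the other pair when $\xi_e=0$.

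\begin{lemma}\label{lem:switch}
Fix $\iota$, and fix the presence or absence of every pair of nodes that is not an edge of $\iota(\Gamma)$. Then at most $(2^b-1)^J$ of the $2^{bJ}$ states give a graph that is not good.
\end{lemma}

\begin{proof}
Identify $\Gamma$ with its image. The degrees do not depend on $\xi$. So an entry of $L$ on the four-cycle of $e$ is a positive multiple of $\xi_e$ or of $1-\xi_e$, and all other entries are constant.

Fix one copy of the forest. For $T,T'\in\T$, let $M_{T,T'}(\xi)$ be the coefficient of the monomial $\prod_{v\in T}X_v^{m_v}$ in the value of $T'(L,X)$ at the root of this copy of $T$. If $\det M(\xi)\ne0$, the graph is good.

The entry $M_{T,T'}$ is a polynomial in $\xi$ of degree at most $|T'|$. A squarefree monomial of degree $|T'|$ can come only from a map $h$ in \eqref{eq:treepoly} that sends the edges of $T'$ to edges of distinct four-cycles. By connectivity, these four-cycles are attached to our copy of $T$. Suppose that $h$ sends a vertex of $T'$ to an auxiliary vertex. That vertex is not the root. It has only one incident edge, because an auxiliary vertex lies on only one four-cycle. So it has no children and carries a nonzero mark. This is impossible, since the chosen monomial contains no feature of an auxiliary vertex.

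Thus $h$ maps $T'$ into $T$ and is injective on edges, so $|T'|\le|T|$. If $|T'|=|T|$, then $h$ is a bijection on edges and on vertices. It preserves the root and the marks, so $T'=T$. The automorphisms of $T$ contribute a positive multiple of $\prod_{e\in T}\xi_e$.

A permutation $\sigma$ of $\T$ with $|\sigma(T)|\le|T|$ for all $T$ must preserve $|T|$. So only the identity contributes squarefree monomials of degree $b$ to $\det M$. After reducing by $\xi_e^2=\xi_e$, we obtain
\[
\det M(\xi)=\beta\prod_e\xi_e+(\text{terms of degree less than }b),\qquad\beta>0,
\]
where the product runs over the $b$ edges of the chosen copy.

We finish with the footprint argument \citep{geil}. Let $Z$ be the set of states at which all $J$ determinants vanish. On $Z$, a squarefree monomial containing all $b$ variables of some copy equals a combination of squarefree monomials of lower degree. By induction on the degree, the functions on $Z$ are spanned by the other $(2^b-1)^J$ squarefree monomials. Hence $|Z|\le(2^b-1)^J$.
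\end{proof}

\begin{proposition}\label{prop:good}
Under AS2, the graph $\mathcal{G}_n$ is good with probability tending to one.
\end{proposition}

\begin{proof}
Fix $J$, and let $\nu$ be the number of vertices of $\Gamma$. Call $\iota$ \emph{admissible} if $(\zeta_{\iota(v)},\zeta_{\iota(v')})\in S$ for every edge $vv'$ of $\Gamma$, with $S$ as in AS2. The probability $t$ of this event is positive. Indeed, $\Gamma$ is a subgraph of $K_{\nu,\nu}$, and two applications of Jensen's inequality give $t\ge(P\otimes P)(S)^{\nu^2}$.

Let $E_{\iota,\xi}$ be the event that $\mathcal{G}_n$ is in state $\xi$ on $\iota(\Gamma)$, and put
\[
Z_\xi=\frac{1}{t\,n(n-1)\cdots(n-\nu+1)}\sum_{\iota\text{ admissible}}\frac{\mathbf{1}(E_{\iota,\xi})}{\mathbb{P}(E_{\iota,\xi}\mid\zeta)}.
\]
Then $\mathbb{E}Z_\xi=1$, and terms with disjoint images are independent. For $j\ge1$, there are $\mathcal{O}(n^{2\nu-j})$ pairs of injections whose images share $j$ nodes. The edges present in state $\xi$ form a forest, so two such injections require at most $j-1$ common edges. In the conditional expectation of the product of their terms, each common edge contributes a factor of at most $1/(c\alpha_n)\le n/c^2$, and each common non-edge a factor of at most $1/c$. Conflicting requirements give zero. Therefore $\operatorname{Var}Z_\xi=\mathcal{O}(1/n)$.

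Let $E$ be the event that $\mathcal{G}_n$ is not good. By Lemma~\ref{lem:switch} and the conditional independence of the edges,
\[
\sum_\xi\mathbb{P}(E\mid E_{\iota,\xi},\zeta)\le(2^b-1)^J
\]
for every admissible $\iota$. Consequently
\[
2^{bJ}\,\mathbb{P}(E)=\sum_\xi\mathbb{E}[Z_\xi\mathbf{1}(E)]+o(1)\le(2^b-1)^J+o(1).
\]
Thus $\limsup_n\mathbb{P}(E)\le(1-2^{-b})^J$. Let $J\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:random}}]
The product of two fields \eqref{eq:treepoly} is obtained by gluing the roots of the trees. Multiplication by $L$ is obtained by adding a new root. By AS1 and induction over the channels, the term of degree $s$ in the Taylor series of $D_\vartheta$ at $X=0$ is, in each output coordinate, a linear combination of marked trees of order $s$ and height at most $2w$. The coefficients do not depend on the input. There are finitely many such trees, so their span is closed under pointwise limits. By Items 1 and 4 of Proposition~\ref{prop:charts}, the Taylor terms of every $H_u$ lie in the same spans.

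For each $s$, the set of $u$ for which $H_u$ has a nonzero Taylor term of degree at most $s$ is open. These sets increase to $U$, because each $H_u$ is analytic and nonzero. By compactness, one value $s_0$ works for all charts and all $u\in U_0$.

Let $\T$ consist of the marked trees of order at most $s_0$ and height at most $2w$. On a good graph, a nontrivial combination of them is a nonzero polynomial in $X$. Hence $H_u(L,\cdot)\not\equiv0$ for all charts and all $u\in U_0$. Now apply Proposition~\ref{prop:good} and Lemma~\ref{lem:criterion}.
\end{proof}

\section{Tree-like Source Graphs}\label{app:tree}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tree}}]
Let $H$ be a reduced network satisfying AS1, with at most $2w$ channels and at most $r$ rounds. By Proposition~\ref{prop:closed} and Lemma~\ref{lem:criterion}, applied to $\Theta=[-j,j]^p$ for all $j$, it suffices to show that $H(L,\cdot)\not\equiv0$.

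We first sort the channels by their true depth. Let $E$ be the span of the maps $\phi_a$. For $\phi=\sum c_a\phi_a$, write $y_\phi=\sum c_ay_a$. Put $E_0=\{0\}$, and let $E_{s+1}$ consist of those $\phi\in E$ that depend only on $x$ and on $y_{\phi'}$, $\phi'\in E_s$. These spaces increase, and $E_r=E$ because there are at most $r$ rounds. In a basis adapted to them, the network takes the form
\[
Y^0=X,\qquad Y^{s+1}=L\,g^{s+1}(Y^0,\dots,Y^s)\quad(0\le s<r),
\]
where some blocks may be empty. Every nontrivial combination of the components of $g^{s+1}$ depends on $y^s$. For $s\ge1$ it would otherwise lie in $E_s$. For $s=0$ it would otherwise be constant, and hence zero by AS1. Note also that $Y_i^s$ depends only on the features within distance $s$ of $i$.

Call the distance from $o$ the \emph{level} of a node. For a node $i$ of level at most $r-s$, let $J_i^s$ be the Jacobian of $Y_i^s$ with respect to the features of the descendants exactly $s$ levels below $i$. We show by induction on $s$ that $J_i^s$ has full row rank for almost every $X$. For $s=0$ it is the identity.

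Assume this up to $s$, let $i$ have level at most $r-s-1$, and let $j,j'$ range over its children. The value $Y_j^{s'}$ does not depend on the features $s''$ levels below $j'$ if $s''>s'$, or if $s''=s'$ and $j'\ne j$. So the Jacobian of
\[
X\longmapsto(y_j)_j,\qquad y_j=(Y_j^0,\dots,Y_j^s),
\]
contains a block triangular matrix with diagonal blocks $J_j^{s'}$, $s'\le s$. This map is therefore a submersion almost everywhere. By the same locality and the chain rule, $J_i^{s+1}$ is the block row
\[
\big[\,L_{ij}\ \partial_{y^s}g^{s+1}(y_j)\ J_j^s\,\big]_j.
\]
As $y$ varies, the columns of $\partial_{y^s}g^{s+1}(y)$ span the whole target space of $g^{s+1}$. Its dimension is at most $2w$, and $i$ has at least $2w$ children. Thus $[\partial_{y^s}g^{s+1}(y_j)]_j$ has full row rank for some tuple $(y_j)$, and by analyticity for almost every tuple. By the submersion property, this holds for almost every $X$. Since $L_{ij}\ne0$ and each $J_j^s$ is onto, the induction is complete.

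The same triangular structure at $o$ shows that $X\mapsto(Y_o^0,\dots,Y_o^r)$ is a submersion almost everywhere. Its image contains an open set, on which $\psi$ cannot vanish identically.
\end{proof}

\section{Transfer of Trajectories}\label{app:traj}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:traj}}]
By Lemma~\ref{lem:holo}, the fields $V_\theta$, $\theta\in\Theta$, are uniformly bounded and uniformly Lipschitz in $X$ on $\B_{R+1}$.

\emph{Item 1.} For $\theta'\in\Theta$ we have $\nS{V_{\theta(t)}-V_{\theta'}}\le\delta+\nR{V_{\theta'}-V_t^\star}$. Together with \eqref{eq:control}, this gives $\nR{V_{\theta(t)}-V_t^\star}\le C(\delta+\eta)+\eta$. Gr\"onwall's inequality in the max norm proves the claim.

\emph{Item 2.} Let $D=V_\theta-V_{\theta'}$ and $\epsilon=\nS{D}$. By \eqref{eq:control}, $|D|_*=\mathcal{O}(\epsilon)$. By Items 2 and 3 of Proposition~\ref{prop:charts}, both $D$ and its Lipschitz constant in $X$ are $\mathcal{O}(\epsilon)$ on $\B_{R+1}$. For small $\tau_0$, the solutions stay in $\B_{R+1}$ up to time $\tau_0$.

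Put $\Delta_q=X_q^\theta-X_q^{\theta'}$. Gr\"onwall's inequality gives $\nmax{\Delta_q(t)}=\mathcal{O}(t\epsilon)$. Hence
\[
\frac{d}{dt}\Delta_q(t)=D(L_q,X_q^{\theta'}(t))+\mathcal{O}(t\epsilon)=D(L_q,X_q)+\mathcal{O}(t\epsilon).
\]
Integrating gives $\max_q\nmax{\Delta_q(\tau)}\ge\tau\epsilon-\mathcal{O}(\tau^2\epsilon)\ge\tau\epsilon/2$, after decreasing $\tau_0$. Now apply \eqref{eq:control}.

\emph{Item 3.} As functions of $D$, the $e_j$ are seminorms bounded by $\nR{D}$. They converge at each point of the set of normalized differences $D/|D|_*$. This set is precompact in $\nR{\cdot}$ by Proposition~\ref{prop:charts}, so the convergence on it is uniform. Multiply by $|D|_*=\mathcal{O}(\nS{D})$.
\end{proof}

\section{Networks of Arbitrary Width}\label{app:wide}

We use the following consequence of the two-constants theorem \citep[Section~4.3]{ransford}. Let $\Omega\subset\mathbb{C}$ be a bounded convex domain, $I\subset\Omega$ a closed segment of positive length, and $K\subset\Omega$ compact. There is $\gamma\in(0,1]$ such that every holomorphic $f$ with $|f|\le1$ on $\Omega$ and $|f|\le\epsilon$ on $I$ satisfies $|f|\le\epsilon^\gamma$ on $K$.

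\begin{proof}[\textbf{Proof of Theorem~\ref{thm:wide}}]
We may assume that $M=1$ and that $D$ has one output coordinate. Write $\delta=\delta_n\le1$. All features below are bounded by $R$.

\emph{Step 1: expansion in trees.} Let $D_k$ be the term of degree $k$ in the Taylor series of $D$ at $L=0$. Then
\begin{equation}\label{eq:Lexpansion}
D_k(L,X)_i=\sum_{|T|=k}\ \sum_h f_T\big((X_{h(v)})_{v\in T}\big)\prod_{(v,v')}L_{h(v)h(v')}.
\end{equation}
Here $T$ ranges over unmarked rooted trees up to isomorphism, $h$ is as in \eqref{eq:treepoly}, and the functions $f_T$ do not depend on the input. Indeed, series of this form are closed under sums, products and multiplication by $L$. By Taylor expansion around their constant terms, they are also closed under row-wise analytic maps. By averaging, we may take $f_T$ invariant under $\operatorname{Aut}T$.

\emph{Step 2: removing the normalization.} Let $A$ be a symmetric nonnegative matrix of size at most $n-2$, with zero diagonal and row sums at most $1$. We claim that $\nmax{D(A,X)}\le\delta$. Pad $A$ with isolated nodes to size $n-2$, and add two nodes $a,b$. Define a weighted graph by
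\[
W_{ij}=A_{ij},\qquad W_{ia}=1-\sum_jA_{ij},\qquad W_{ib}=0,\qquad W_{ab}=t.
\]
All nodes other than $a,b$ have degree $1$. As $t\to\infty$, the normalized adjacency matrix tends to $A\oplus\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so its row sums are eventually at most $R$. The claim follows because $D$ is continuous and acts separately on diagonal blocks.

\emph{Step 3: bounding the coefficients.} Let $|T|=k\le n-3$, and place arbitrary features $X$ on $T$. Let $A(z)$ be the symmetric matrix with entry $z_e/(\deg v\deg v')$ on each edge $e=vv'$ of $T$, and zeros elsewhere. Then $\|A(z)\|_\infty\le\max_e|z_e|$. Let $g(z)$ be the value of $D(A(z),X)$ at the root. It is holomorphic and bounded by $1$ for $\max_e|z_e|<\rho$. By Step 2, it is bounded by $\delta$ on $[0,1]^k$.

Let $\max_e|z_e|\le\rho/3$. Write $z=\sum_{j=0}^3\mathrm{i}^jz^{(j)}$ with $z^{(j)}\ge0$ and $\sum_jz_e^{(j)}\le\sqrt2|z_e|$. The function $s\mapsto g(\sum_js_jz^{(j)})$ is holomorphic and bounded by $1$ for $\max_j|s_j|<2$, and it is bounded by $\delta$ on $[0,1]^4$. Applying the two-constants theorem in each of the four variables gives
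\[
|g(z)|\le\epsilon:=\delta^{\gamma_1},
\]
where $\gamma_1\in(0,1]$ is an absolute constant.

A root-preserving map from a tree with $k$ edges to $T$ that uses every edge exactly once is an isomorphism. So by \eqref{eq:Lexpansion}, the coefficient of $\prod_ez_e$ in $g$ is $|\operatorname{Aut}T|\,f_T(X)\prod_v(\deg v)^{-\deg v}$. Let $c_v$ be the number of children of $v$. The inequalities $j^j\le e^jj!$ and $(c_v+1)!\le2^{c_v}c_v!$ give $\prod_v(\deg v)^{\deg v}\le(2e^2)^k\prod_vc_v!$. By Cauchy's estimate,
\[
\sup|f_T|\le\epsilon\left(\frac{6e^2}{\rho}\right)^k\frac{\prod_vc_v!}{|\operatorname{Aut}T|}.
\]
The last fraction counts the plane trees of shape $T$, and there are at most $4^k$ plane trees with $k$ edges. Also $\sum_h\prod|L_{h(v)h(v')}|\le R^k$ on $\B_R$. Since $24e^2<180$, we obtain
\[
\nR{D_k}\le\epsilon\,(180R/\rho)^k\qquad(k\le n-3).
\]

\emph{Step 4: continuation.} Fix $(L,X)\in\B_R$ of any size, and a node $i$. The function $f(s)=D(sL,X)_i$ is holomorphic and bounded by $1$ within distance $\rho/R$ of $[-1,1]$. Its Taylor coefficients at zero are $D_k(L,X)_i$, and by Cauchy's estimate they are at most $(R/\rho)^k$. For $|s|\le\rho/(360R)$, Step 3 gives
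\[
|f(s)|\le2\epsilon+\sum_{k\ge n-2}360^{-k}\le2\epsilon+2^{-n}.
\]
The two-constants theorem yields $|f(1)|\le(2\epsilon+2^{-n})^{\gamma_2}$, where $\gamma_2\in(0,1]$ depends only on $\rho/R$. The theorem follows with $\gamma=\gamma_1\gamma_2$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Powers and other functions of $X$ are taken entrywise.

\emph{Item 1.} Let $V_\theta=\theta H$, where
\[
H(L,X)_i=\det\big[(LX^{a+b-1})_i\big]_{a,b\in[d+1]}.
\]
This uses the $2d+1$ channels $X,\dots,X^{2d+1}$. The matrix equals $\sum_jL_{ij}X_jv_jv_j^\top$ with $v_j=(1,X_j,\dots,X_j^d)^\top$. It is singular if $i$ has at most $d$ neighbors. At the center of a star whose $d+1$ leaves have distinct nonzero features, its determinant is $\prod_jL_{ij}X_j$ times a squared Vandermonde determinant, which is nonzero.

\emph{Item 2.} Let $V_\theta=\sum_{j\in[p]}\theta_jX^j$. Vanishing on the sample imposes $Qn<p$ linear conditions on $\theta$. So some nonzero $\theta\in[-1,1]^p$ has $\nS{V_\theta-V_0}=0$.

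\emph{Item 3.} Take $H$ from Item 1 with $d=n-1$, rescaled so that $\nR{H}=1$. It vanishes on all $n$-node graphs, and it is a homogeneous polynomial of degree $n$ in $L$. Let $A,B$ be real matrices with $\|A+\mathrm{i}B\|_\infty\le R+1\le2R$. The real matrices $A\cos t+B\sin t$ also have norm at most $2R$. For $\nmax{X}\le R$, the trigonometric polynomial $H(A\cos t+B\sin t,X)$ is therefore bounded by $2^n$. Its coefficient of $e^{-\mathrm{i}nt}$ is $2^{-n}H(A+\mathrm{i}B,X)$. Hence $\nmax{H(A+\mathrm{i}B,X)}\le4^n$, and we take $D=4^{-n}H$.

\emph{Item 4.} Put
\[
Y_1=LX,\qquad Y_2=L\operatorname{dist}(X,\{0,1\}),\qquad V_\theta=\max\{0,\ \theta-|Y_1-\theta|-Y_2\}.
\]
Then $V_0=0$ on every graph. On an unweighted graph of maximum degree at most $d$, the nonzero entries of $L$ are at least $1/d$. Let $\bar X$ be obtained by rounding each feature to a nearest point of $\{0,1\}$. The entries of $L\bar X$ lie in $\{0\}\cup[1/d,\infty)$, and $|Y_1-L\bar X|\le Y_2$. For $\theta=1/(2d)$ we get
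\[
|Y_1-\theta|+Y_2\ge|L\bar X-\theta|\ge\theta,
\]
so $V_\theta=0$. On the complete graph with $2d+1$ nodes, let $X$ be the indicator of one node. At every other node, $Y_1=\theta$ and $Y_2=0$, so $V_\theta=1/(2d)$.
\end{proof}

\end{document}
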